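# Distance-Based Influence Oracles in Almost Linear Time for Arbitrary Edge-Length Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distance-based Independent Cascade model, every edge of a directed network has an independent random length. The influence of a seed set is the expected sum, over all nodes, of a decreasing function of their distance from the set. An *influence oracle* preprocesses the model into one small sketch per node and estimates the influence of any seed set from the sketches of its members. Such oracles can be built in near-linear time for an explicit list of sampled networks. For the model itself, the known constructions with relative error take $\tilde O(mn)$ time.

We give a construction that takes $O((m+n)n^{\gamma})$ time for every fixed $\gamma>0$ and fixed accuracy, with no assumption on the graph or on the length distributions. The decay function is specified at query time. The estimate has small relative error for exponential, Gaussian and polynomial decay. For arbitrary decay functions, including deadlines, the same holds up to a $1+\epsilon$ perturbation of distances.

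## 1 Introduction

Diffusion in a network is commonly modeled by a random graph. In the Independent Cascade (IC) model [11], each edge is live independently, and a seed set influences the nodes that it reaches. Gomez-Rodriguez et al. [9] gave the edges random lengths, which represent delays. Cohen, Delling, Pajor and Werneck [4] unified these models by letting a node at distance $d$ from the seeds contribute $\alpha(d)$, for a non-increasing function $\alpha$. They studied two problems: finding a seed set of large influence, and building an oracle for influence queries.

For maximization in the IC model, the algorithm of Borgs et al. [2] was recently improved to near-linear time for every budget [16, 18]. Maximization only needs accuracy at the scale of the optimum. An oracle must also be accurate for seed sets of small influence, and this causes a different difficulty.

The oracles of [4, 5, 6] use Cohen's sketches [3]. They run reverse searches and prune each search at nodes whose sketches are already full. Pruning is valid when the searches share one sampled network, so these oracles are fast for a short list of samples. However, a short list need not represent the model. A node may owe half of its influence to an edge that is live with probability $1/n$. Sadeh, Cohen and Kaplan [15] showed that $\Omega(n)$ simulations are needed for relative error, even with two diffusion steps. They obtained better bounds when the error is measured against the most influential node.

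To sketch the model itself, the construction in [4, Section 3.1] gives up pruning. It has a worst-case bound of $O(kn^2)$ node scans for sketches of size $k$. The estimators for a single seed set in [13, 14] also use about $n$ simulations in the worst case. Without lengths, Feng, Fu and Guo [7] recently approximated two-terminal reliability in $\tilde O(mn/\epsilon^2)$ time. For general length distributions we know of no bound better than $\tilde O(mn)$, even for one query.

The standard tool for rare events is *splitting*: a simulation is copied when it enters an unlikely region [1, 17]. For reachability, one can finish exploring from a node and then return to the rest of the search, as in the restarted depth-first searches of [7]. Lengths prevent this. Different parts of a shortest-path search compete for the same nodes, and a part explored later may arrive earlier.

**Contributions.** Our main result, Theorem 3.1, is an almost-linear time oracle for arbitrary independent lengths.

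In Section 2 we prove a coupling lemma for two competing searches. It bounds the loss from pruning one search by another. It also implies a directed, timed inequality of the type conjectured by Kozma and Nitzan [12], with a logarithmic loss. Their exact inequality for undirected percolation has since been proved (see [10]), but we do not use it.

In Section 3 we present the oracle. Every search runs in the usual time order. We group its pending arrivals by the time at which their paths last visited a frequently reached node. For each group we estimate its value before and after the search advances it. The difference has mean zero, so adding it causes no bias. The two values are estimated by many searches of the next *level*, which are cheap because they avoid frequently reached nodes.

In Section 4 we show that these differences cancel nearly all of the rare events that make plain simulation inaccurate. Appendix A constructs the levels and completes the proof.

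The result is asymptotic. The dependence on $1/\epsilon$ is a large polynomial, and we make no claim of practical efficiency.

## 2 Distance-Based Model

The input is a simple directed graph with $n$ nodes and $m$ edges. The edge lengths are independent random variables in $[0,\infty]$, whose distribution functions can be evaluated in constant time. For a nonempty seed set $S$, let $d_{Su}$ be the distance from $S$ to $u$, and define
$$F_S(t)=\mathsf E\,|\{u: d_{Su}\le t\}|,\qquad 
\mathsf{Inf}_\alpha(S)=\mathsf E\sum_u\alpha(d_{Su})=\int F_S(t)\,(-d\alpha(t)).$$
Here $\alpha$ is non-increasing and left-continuous, and tends to $0$.

Appendix A reduces the estimation of $F_S$ to the following form. We have a directed graph $H$ of size $|H|$ with a source $s$. Each edge has a positive integer length and is live independently with probability at least $1/2$. We need to estimate
$$q(S,t)=\Pr[\operatorname{dist}_H(s,S)<t].$$
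The *state* of a node is its set of live out-edges, and an *instance* is a choice of all states. When analyzing a query $S$, we add a sink $z$ with sure edges of length zero from $S$.

### 2.1 Searches

An *arrival* is a pair $(v,t)$. A *search* is specified by start arrivals and a deadline for each node. An arrival is *allowed* if it precedes the deadline of its node. A *dead* node allows no arrivals.

The search processes allowed arrivals in time order. The first one at $v$, say at time $t$, *scans* $v$. This reads the state of $v$ and creates an arrival $(y,t+l)$ for each live edge $(v,y)$ of length $l$. The search *hits* if it creates an allowed arrival at $z$, which we also regard as scanning $z$.

A *path of the search* begins with a start arrival and has only allowed arrivals. If an arrival is allowed, so is any earlier one at the same node. Hence the search scans $v$ by time $t$ if and only if it has a live path that reaches $v$ by time $t$.

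We use two elementary facts.

**Splicing.** Suppose states are read adaptively, and each is assigned to one of several instances before it is read. If all remaining states are filled in independently, the instances are independent and have the correct distribution. This is the decision-tree argument used, for example, in [8].

**Doubling.** One time step at most doubles the conditional probability of a hit. Indeed, suppose there would be a hit if all out-edges of the nodes scanned in this step were live. Then some hitting path uses at most one of these edges, and that edge is live with probability at least $1/2$.

### 2.2 Competing searches

Let $X$ and $Y$ be searches that read independent states. We write $X|Y$ for $X$ with $(v,t)$ disallowed whenever $Y$ scans $v$ by time $t$. Nodes that are dead for $Y$ may have fixed states.

**Lemma 2.1.** *The two searches can be coupled with a correctly distributed instance $\omega$ so that the following hold.*

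*(a) If $Y$ allows every arrival on a path of $X$, and $X$ hits in $\omega$, then $X|Y$ or $Y$ hits. In particular,*
$$\Pr[X\text{ hits}]-\Pr[X|Y\text{ hits}]\le\Pr[Y\text{ hits}].$$

*(b) If $X$ allows every arrival on a path of $Y$, and $X|Y$ hits at time $t$, then in $\omega$ the search $X$ hits by time $t$ and $Y$ does not.*

*Proof.* Run $X|Y$ and $Y$ together in time order, with $Y$ first in case of ties. Let $\omega$ take the state of each node from the search that scans it first, and complete $\omega$ independently.

For (a), follow a path of $X$ that is live in $\omega$. By induction, one of the two searches scans each node no later than the path reaches it. The reason is that the first search to scan a node reads the state in $\omega$, so it creates an arrival at the next node in time.

For (b), the path found by $X|Y$ is live in $\omega$. Now follow a path of $Y$ that is live in $\omega$. The same induction shows that each node is first scanned either by $Y$, no later than the path reaches it, or by $X|Y$, strictly earlier. The second case applies to $z$. ∎

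**Lemma 2.2.** *Let $D$ be a set of arrivals with $q(v,t+g)\ge p$ for all $(v,t)\in D$. The probability that a live path from $D$ reaches $S$ before time $\theta$ is at most $2\lceil p^{-1}\ln(2|H|)\rceil\,q(S,\theta+g)$.*

*Proof.* Keep the earliest arrival of $D$ at each node and delay it by $g$. Let $X$ start from these arrivals, with deadline $\theta+g$ at $z$, and let $\phi$ be its hit probability. Prune $X$ successively by $k=\lceil p^{-1}\ln(2|H|)\rceil$ independent searches from $(s,0)$. By Lemma 2.1(a), the hit probability drops by at most $k\,q(S,\theta+g)$. With probability at least $1/2$, independently of the states read by $X$, all its start arrivals become disallowed. So the hit probability drops by at least $\phi/2$. ∎

## 3 Influence Oracle

**Theorem 3.1.** *For all $\gamma,c>0$ there is a constant $C$ with the following property. Given a model, $\epsilon\in(0,1)$ and $2\le R\le2^n$, let $\Gamma=n^{\gamma}\epsilon^{-C}\log R$. In time $O((m+n)\Gamma)$ we can compute node sketches of total size $O(n\Gamma)$. From the sketches of any fixed seed set $S$, in time $O(|S|\Gamma)$, we obtain a step function $\hat F_S$. With probability at least $1-n^{-c}$,*
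$$(1-\epsilon)F_S(t)\ \le\ \hat F_S(t)\ \le\ (1+\epsilon)F_S((1+\epsilon)t)\qquad\text{for all }t\in[1,R].$$

The time unit is arbitrary, so $R$ is just the ratio of the largest to the smallest distance of interest. Perturbed distances also appear in the softened guarantees of [4, Appendices A and C].

**Corollary 3.2.** *If $\alpha$ is constant on $[0,1]$ and vanishes beyond $R$, the oracle returns a value between $(1-\epsilon)\mathsf{Inf}_\alpha(S)$ and $(1+\epsilon)\mathsf{Inf}_{\alpha(\cdot/(1+\epsilon))}(S)$. In particular, relative error $\epsilon$ is achieved with preprocessing time $(m+n)n^{\gamma}\epsilon^{-O(1)}$ in the following cases:*

1. *exponential, Gaussian and polynomial decay, with arbitrary lengths;*
2. *arbitrary decay functions, including exact deadlines, when lengths are integers and $\alpha$ vanishes beyond $n^{o(1)}$.*

*Proof.* Return $\int\hat F_S\,(-d\alpha)$. In case 1, flatten $\alpha$ where it exceeds $(1-\epsilon)\alpha(0)$, and drop the tail below $\epsilon\alpha(0)/n$. Since $\mathsf{Inf}_\alpha(S)\ge\alpha(0)$, this changes the influence by a factor $1\pm O(\epsilon)$. On the remaining range, $|d\ln\alpha/d\ln t|=O(\log(n/\epsilon))$, so it suffices to reduce $\epsilon$ by this factor. In case 2, query the half-integers, with $\epsilon$ small enough that the perturbation crosses no integer. ∎

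In the rest of this section we describe one *run* of the construction on $H$. The oracle takes medians over independent runs.

Fix a constant number $L$ of levels. From now on, constants in $O(\cdot)$ depend only on $L$. Let $x=\Theta(\epsilon^{-1}\log(n/\epsilon))$ with a large leading constant. The notation $O^*(\cdot)$ hides powers of $x$ whose exponents depend only on $L$. We use:

- a horizon $T$, where $T$ and $|H|$ are polynomial in $n/\epsilon$;
- a *grid* of multiples of $\delta$ that contains $T$, with $T/\delta=O^*(1)$;
- an integer branching factor $B$;
- constants $\rho_j=2(L-j+1)$ and $a=\rho_0+2$;
- small parameters $\zeta_j\le\eta_j\le1$, chosen in Section 4.3.

### 3.1 Levels and pilots

For $1\le j\le L$, a *level function* $d_j$ assigns to each node a grid time in $[0,T]$, or $\infty$. The functions are *valid with gap $g$* if
$$q(v,d_j(v)+g)\ge B^{-j}\quad\text{when }d_j(v)<\infty,\tag{1}$$
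$$q(v,\min\{d_j(v),T\}+a\delta)\le8B^{-j}\quad\text{when }d_j(v)>0.\tag{2}$$
Thus $d_j(v)$ is roughly the time by which $v$ has been reached with probability $B^{-j}$.

For $j<L$, let $D_j$ consist of the arrivals $(v,t)$ with $t\ge d_{j+1}(v)$, and the arrivals obtained by extending these along one edge. The *pilot* of level $j$ is one independent search from $D_j$, without deadlines. Let $P_j(v)$ be the time at which it scans $v$, so $P_j(z)=\min_{v\in S}P_j(v)$.

For a query $(S,\theta)$, where $\theta\in(0,T]$ is a grid time, put
$$q^+=\max\{q(S,\theta+g+2a\delta),\,B^{-L-1}\}.$$
By (1), each $(v,t)\in D_j$ has $q(v,t+g)\ge B^{-j-1}/2$. Lemma 2.2 then gives
$$\Pr[P_j(z)<\theta+2a\delta]\ \le\ h_j:=\kappa B^{j+1}q^+,\qquad 1\le\kappa=O(\log|H|).\tag{3}$$

### 3.2 Particles

A *rule* consists of a *breakpoint*, a *scale* and a set of nodes. It disallows arrivals at these nodes from the breakpoint on.

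A *particle* $\pi$ is a search with a level, a birth time, a dead set and a list of rules. It also has a set $Q$ of nodes whose states are fixed in advance. All other states are drawn afresh. To *relax $\pi$ by $r$* means to increase every breakpoint later than its birth by $r$ times the scale of its rule.

A run begins with $N_0$ particles of level $0$. They are born at time $0$, start from $(s,0)$, and have $Q=\emptyset$. They have two rules of scale $\delta$: one forbids all nodes from time $T$, and one forbids $z$ from time $\theta$. All are relaxed by the same uniform $\xi_{-1}\in[0,1]$.

We also draw an independent uniform $\xi_j\in[0,\zeta_j]$ for each $j<L$. The query affects only the sink, so the run can be computed before the query is known.

### 3.3 Slots and children

Consider a particle $\pi$ of level $j<L$. A node scanned at time $t$ is *special* if it lies in $Q$ or if $t\ge d_{j+1}(v)$. Each arrival carries a *tag*:

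- Start arrivals, and arrivals created by nodes of $Q$, have tag $-\infty$.
- Arrivals created by another special node have its scan time as their tag.
- All other arrivals inherit the tag of the arrival that scanned their creator. Ties are broken in a fixed way.

Partition time, from the birth of $\pi$ until all nodes are forbidden, into *windows*. The length of a window is the largest power of two that is at most $1+\eta_j\sigma$. Here $\sigma$ is the minimum of $\delta$ and the scales of the rules whose breakpoints are later than the start of the window.

A *slot* $J$ consists of a time interval $[b,e)$, of length $\ell=e-b$, and a set $I$ of tags. There are two kinds.

- Each window $[b,e)$ is a *window slot*, with $I=[-\infty,b)$. Its *span* is the window.
- Each dyadic block of a window, with halves $[b-\ell,b)$ and $[b,e)$, gives an *inner slot* with $I=[b-\ell,b)$. Its *span* is the block.

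The window slots form one *class*, and the inner slots of each length form one class. There are $O(\log T)$ classes, and the spans in each class are disjoint. A node is *owned* by $J$ if it is not special and is scanned during $[b,e)$ by an arrival with tag in $I$.

Each slot has two children of level $j+1$, both born at time $b$. The *start child* is defined as follows.

1. Its dead nodes are those of $\pi$, the nodes of $Q$, and the nodes that $\pi$ scanned before time $b$. It has no fixed states.
2. Its start arrivals are the allowed arrivals of $\pi$ that are pending at time $b$ and have tag in $I$. For a window slot we add $(y,b+l)$ for each live edge, of length $l$, to $y$ from a node of $Q$ not yet scanned.
3. It inherits the rules of $\pi$. For each grid time $t\le T$, it gets a rule of scale $\delta$ that forbids $\{v:d_{j+1}(v)\le t\}$ from time $t$.
4. For an inner slot it also gets *pilot rules*, which forbid $\{v:P_j(v)\le t+a\delta\}$ from time $t$. There is one for $t=e$, of scale $\ell$, and one for each grid time $t\in(e,T+a\delta]$, of scale $\delta$. These sets may contain $z$.
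5. Finally, it is relaxed by $\xi_j$.

The *end child* is identical, except that the nodes owned by $J$ have their states fixed to those that $\pi$ read. By induction along their paths, the end child scans each of these nodes no later than $\pi$ did.

We run $B$ independent copies of each child that has an allowed start arrival.

Two properties of the windows will be used. First, a breakpoint created with scale $\ell$ stays within $O(\ell)$ of the birth of every descendant that it still lies ahead of. Hence a particle has at most $W_j=O(T/(\delta\eta_j))$ windows. Second:

**Delay property.** Delaying a path of a child by $\ell-1$ requires further relaxation by at most $\eta_j$ for the inherited rules, and at most $1$ for the new rules.

### 3.4 Sketches and estimator

A particle of level $j$ has weight $\pm1/N_j$, where $N_j=N_0B^j$. The sign is positive at level $0$. A start child keeps the sign of its parent, and an end child reverses it.

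The sketch of $v$ stores the values $P_j(v)$, and one entry for each particle that scans $v$. The entry records the scan time, and the identities, kinds and slots of the particle and its ancestors. This takes $O(1)$ words. The shifts $\xi_j$ are stored once.

Given $S$, a slot is *discarded* if its particle scanned a node of $S$ before time $b$. Its children and their descendants are then discarded too. The estimate is
$$Z=\text{the total weight of the particles that hit and are not discarded}.$$
The sketches of $S$ determine which particles are discarded, as well as their deadlines at $z$. So $Z$ is computed by sorting these entries.

**Proposition 3.3.** *There is $A=O(1)$ such that the following holds for $B\ge x^{2A}$ and $N_0=x^AB$. With valid level functions, a run takes expected time $O^*(B^2|H|)$ and gives each node $O^*(B)$ entries in expectation. For each query $(S,\theta)$, with probability at least $0.9$,*
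$$q(S,\theta)-\epsilon q^+\le Z\le q(S,\theta+\delta)+\epsilon q^+.$$

## 4 Analysis

Fix a query. For a particle $\pi$ of level $j$, define three quantities.

- $\operatorname{val}(\pi)$ is its hit probability.
- $\operatorname{sens}_r(\pi)$ is the increase in that probability when $\pi$ is relaxed by $r$.
- $\operatorname{mass}(\pi)$ is its hit probability when it is relaxed by $\rho_j$ and every node of $Q$ is added as a start arrival at its birth time.

In Sections 4.1 and 4.2 we fix $\pi$ of level $j<L$ and drop the index from $h_j,\eta_j,\zeta_j,W_j,D_j$. Let $\mathcal F_t$ be the history of $\pi$ before time step $t$. It is independent of $P_j$ and $\xi_j$.

Let $\psi_J$ and $\Psi_J$ be the values of the start child and the end child of $J$. By splicing, given $P_j$ and $\xi_j$,
$$\mathsf E[\Psi_J\mid\mathcal F_b]=\psi_J.\tag{4}$$
The same identity holds if both children are relaxed. All quantities attached to a discarded slot are taken to be zero.

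### 4.1 Total mass of the children

A particle can have polynomially many slots. The pilot ensures that only a few of them matter for any one query. Let $\psi_J^*$ be the value of the start child when it is relaxed by $\rho_j$ in place of $\xi_j$.

**Lemma 4.1.** *There is $\Lambda=O(W+(T/\delta)\log T)$ such that $\mathsf E\sum_J\psi_J^*\le\Lambda\operatorname{mass}(\pi)$. Moreover, for a stopping time $\tau$, the sum over inner slots whose spans start at or after $\tau$ has expectation at most $\Lambda h$ given $\mathcal F_\tau$.*

*Proof.* A path of a start child extends backward to a start arrival of $\pi$ or to a node of $Q$. Hence $\mathsf E\psi_J^*\le\operatorname{mass}(\pi)$ for every slot. This handles the $W$ window slots.

Fix a class of inner slots of length $\ell$, and put $c_J=b+(\rho_0+1)\ell$. Only $O(T/\delta)$ slots of the class have a breakpoint of $\pi$ in $(b,c_J]$. We bound these by $\operatorname{mass}(\pi)$ each, and consider the others.

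Let $X_J$ have the start arrivals and dead set of the start child. Give it only the inherited rules, relaxed by $\rho_j$, and let it read the same instance as $\pi$. From time $c_J$ on, the relaxed pilot rules disallow every $(v,t)$ with $P_j(v)\le t+\delta$. So $\psi_J^*$ is at most the probability that $X_J$ hits when pruned in this way from time $c_J$ on.

*Hits before $c_J$.* Until $c_J$, the search $X_J$ allows only arrivals that $\pi$ allows. If it hits by then and $J$ is not discarded, then $\pi$ hits and first scans $S$ during $[b,c_J)$. This holds for only $O(1)$ slots of the class.

*Later hits.* Let $Y_J$ start from the arrivals of $D$ at times at least $c_J$. Give it the rules and dead set of $X_J$, and also make dead all nodes that $\pi$ scanned before $c_J$. When $Y_J$ reads the states of the pilot, the pilot scans every node no later than $Y_J$ does.

Condition on $\mathcal F_{c_J}$. Apply Lemma 2.1(b) to the continuation of $X_J$ and to $Y_J$ advanced by $\delta$. For a grid time $t$, it shows that the probability of a pruned hit at a time in $(t-\delta,t]$, and at least $c_J$, is at most the probability of
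$$E_{J,t}=\{\text{in the instance read by }\pi,\ X_J\text{ hits by time }t\text{ and }Y_J\text{ does not}\}.$$

Let $J'$ be a slot of the class whose span starts at or after $c_J$. A hitting path of $X_{J'}$ extends backward to an arrival created by a special node outside $Q$ during that span. This arrival lies in $D$, and the extended path is a path of $Y_J$. Hence $E_{J,t}$ and $E_{J',t}$ are disjoint.

Thus, for each $t$, at most $O(1)$ of the events $E_{J,t}$ occur. Each implies that $\pi$ relaxed by $\rho_j$ hits. Summing over the $O(T/\delta)$ grid times and over the classes proves the first claim.

If the span starts at or after $\tau$, every event counted above gives a hitting path from $D$ through nodes outside $Q$ that are unscanned at time $\tau$. By (3), such a path exists with conditional probability at most $h$. This proves the second claim. ∎

**Lemma 4.2.** *Given $\mathcal F_b$ and $P_j$, either child $\pi'$ of $J$ satisfies $\mathsf E\operatorname{mass}(\pi')\le\psi_J^*$. For $r\le2$ it also satisfies $\mathsf E\operatorname{sens}_r(\pi')\le(r/\zeta)\psi_J^*$.*

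*Proof.* The end child reaches each fixed node by time $e-1$. By the delay property, a path that starts from such a node at time $b$ can be replaced by a path from a start arrival, at the cost of relaxing by $1$. Since $\xi_j+\rho_{j+1}+1\le\rho_j$, the first claim follows from (4).

Let $G(u)$ be the value of the start child when relaxed by $u$. It is non-decreasing in $u$. By (4), the expected sensitivity of either child is
$$\frac1\zeta\int_0^\zeta\big(G(u+r)-G(u)\big)\,du\le\frac r\zeta\,G(\zeta+r)\le\frac r\zeta\,\psi^*_J.\qquad∎$$

### 4.2 Error of one particle

Define
$$Z_\pi=\mathbf 1[\pi\text{ hits}]+\sum_J(\psi_J-\Psi_J).$$
By (4), $Z_\pi$ has mean $\operatorname{val}(\pi)$. The next lemma is the core of the proof. It says that, apart from a small error, $Z_\pi$ fluctuates like a sum of terms of size about $h$, rather than size $1$.

**Lemma 4.3.** *Suppose $\operatorname{mass}(\pi)\le h$, and let $K\ge2$. Then $Z_\pi-\operatorname{val}(\pi)=Z'+Z''$, where $Z'$ has mean zero given $P_j$ and $\xi_j$, and*
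$$\mathsf E Z'^2=O(K^2\Lambda\log T)\cdot h\operatorname{mass}(\pi),$$
$$\mathsf E|Z''|=O\!\left(\frac{\Lambda}{K}\operatorname{mass}(\pi)+\log T\cdot\operatorname{sens}_{2\eta}(\pi)+W\operatorname{sens}_\zeta(\pi)\right).$$

*Proof.* Put $\lambda_0=Kh$, $\lambda_1=K^2h$ and $\lambda=6\lambda_1$.

**Step 1: dividing the hit among the slots.** The *lineage* of a hit is the chain of arrivals that leads to the first allowed arrival at $z$. After its last special node, the lineage is a path from $D$ or from $Q$. So for any stopping time $t$,
$$\Pr[\pi\text{ hits and its lineage has a special node scanned at time}\ge t\mid\mathcal F_t]\le2h.\tag{5}$$

Let $E_J$ be the event that $\pi$ hits, the arrival at $z$ has tag in $I$, and the lineage has no special node scanned at time $e$ or later. Put $f_J=\Pr[E_J\mid\mathcal F_e]$ and
$$\Xi=\mathbf 1[\pi\text{ hits}]-\sum_J\big(f_J-\mathsf E[f_J\mid\mathcal F_b]\big).$$
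For a discarded slot, $E_J$ is already determined at time $b$, so setting $f_J=0$ does not affect $\Xi$.

Classify hits by the kind and scan time of the last special node of the lineage.

- If that node is outside $Q$ and is scanned at time $t$, the slots whose events include this hit have intervals that tile the time from $t+1$ on.
- If it is in $Q$, they tile the time from the start of its window.
- If there is no special node, they tile the time from the birth of $\pi$.

The sum therefore telescopes, and $\Xi$ is the sum of the conditional probabilities of these types at the times when their tilings begin. Group the types in $Q$ by window. Apart from one constant term, each term is then nonnegative and at most $h$. By (5), the later terms always have conditional expected sum at most $2h$. Expanding the square gives $\operatorname{Var}\Xi=O(h\operatorname{val}(\pi))$.

Let $T_J=f_J-\Psi_J$. By (4),
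$$Z_\pi=\Xi+\sum_J\big(T_J-\mathsf E[T_J\mid\mathcal F_b]\big),$$
where we also condition on $P_j$ and $\xi_j$. Let $T'_J$ be $T_J$ clipped to $[-\lambda,\lambda]$, and set
$$Z'=\Xi-\operatorname{val}(\pi)+\sum_J\big(T_J'-\mathsf E[T_J'\mid\mathcal F_b]\big).$$
Within a class the summands are orthogonal and the events $E_J$ are disjoint. Also $T_J'^2\le\lambda(f_J+\Psi_J)$. Together with Lemma 4.1, this gives the bound on $\mathsf EZ'^2$.

It remains to bound $\sum_J\mathsf E(|T_J|-\lambda)_+$. This vanishes if $\lambda\ge1$, so assume $\lambda<1$. Then no lineage passes directly from $Q$ to $z$, since that would force $\operatorname{mass}(\pi)=1$.

**Step 2: positive errors.** On $E_J$, the lineage either hits through owned nodes before time $e$, or continues from an arrival pending at time $e$ through nodes that are not special. Apart from the pilot rules, the end child allows this path. So $T_J\le0$ for a window slot.

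For an inner slot, $T_J$ is at most the loss that the pilot rules cause to the continuation from time $e$. Apply Lemma 2.1(a) with the pilot advanced by $a\delta$. By (3), this loss has expectation at most $h$ given $\mathcal F_e$. Markov's inequality gives
$$\sum_J\mathsf E(T_J-\lambda)_+\le\frac h\lambda\sum_J\mathsf Ef_J=O(\Lambda/K^2)\operatorname{mass}(\pi).$$

**Step 3: a pointwise bound on negative errors.** In the rest of the proof, *relaxed* means allowed by $\pi$ relaxed by $2\eta$. Let $\Gamma_Q$ be the arrivals that the nodes of $Q$ would create if they were scanned at the birth of $\pi$.

Given $\mathcal F_t$, the *worth* of a set of arrivals is the probability of a relaxed live path from that set to $z$, through unscanned nodes outside $Q$. Consider all arrivals of $\pi$ that exist by time $t$, whether allowed or not. Define:

- $\Phi_t$, the worth of those with tag in $I$;
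- $\Phi'_t$, the worth of the others;
- $\Theta_t$, the worth of all of them together with $\Gamma_Q$;
- $\Delta_t=\Pr[\text{relaxed }\pi\text{ hits and }\pi\text{ does not}\mid\mathcal F_t]$.

The process $\Theta_t$ is a supermartingale. It starts at no more than $\operatorname{mass}(\pi)$, and at most doubles in one step. The process $\Delta_t$ is a martingale with mean $\operatorname{sens}_{2\eta}(\pi)$.

If a path counted by $\Phi_e$ exists, then relaxed $\pi$ hits. In that case either $\pi$ does not hit, or $E_J$ occurs, or the lineage has a special node at time $e$ or later, or it passes through an arrival counted by $\Phi'_e$. Hence
$$\Phi_e-f_J\le\min\{\Phi_e,\Phi'_e\}+2h+\Delta_e.\tag{6}$$

We claim that there is an $\mathcal F_e$-measurable $\beta_J\ge0$ with
$$\Psi_J\le\Phi_e+h+2\lambda_1+\beta_J,\qquad 
\mathsf E[\beta_J\mid\mathcal F_b]\le\frac{\psi_J(\Phi'_b+2h)}{\lambda_1}.\tag{7}$$
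The issue is that the end child may use nodes that $\pi$ scanned during $[b,e)$ but that $J$ does not own. Call these nodes *foreign*.

Condition on $\mathcal F_b$, $P_j$ and $\xi_j$. Splice two independent instances. The first receives the states of the owned nodes, and the second receives those of the foreign nodes that are not special. Let $X$ be the start child on the first instance, so that $\Psi_J=\Pr[X\text{ hits}\mid\mathcal F_e]$.

Let $Y$ be the relaxed search on the second instance from three sets: the arrivals counted by $\Phi'_b$, $\Gamma_Q$, and $D$. Its dead nodes are those of $X$. Then $\Pr[Y\text{ hits}]\le\Phi'_b+2h$. Moreover, $Y$ scans every foreign node outside $Q$ by time $e-1$.

Advance $Y$ by $\ell-1$. It now scans all these nodes by time $b$. By the delay property, it allows every arrival on a path of $X$.

Let $u$ be the first time at which the hit probability of $X$, given its own history, is at least $\lambda_1$. If $X$ hits, then $u$ is finite. Also $\Pr[u<\infty]\le\psi_J/\lambda_1$.

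Call the outcome *bad* if $X$ hits but its continuation from time $u$, pruned by $Y$, does not. Set $\beta_J=\Pr[\text{bad}\mid\mathcal F_e]$. The history of $X$ is independent of $Y$, so Lemma 2.1(a) gives the second part of (7).

If $X$ hits and the outcome is not bad, the continuation has a hitting path that avoids all foreign nodes. There are three cases.

- *The path contains an owned node.* Take the last one. The rest of the path, delayed by at most $\ell-1$, is a path counted by $\Phi_e$.
- *It contains no owned node, and $u=b$.* Then it is either counted by $\Phi_e$ or starts from $Q$. The latter has probability at most $\operatorname{mass}(\pi)\le h$.
- *It contains no owned node, and $u>b$.* It uses only nodes scanned neither by $\pi$ before time $e$ nor by $X$ before time $u$. Their states are fresh given both histories. By doubling, such a path exists with conditional probability at most $2\lambda_1$.

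This proves (7).

**Step 4: summing the negative errors.** Let $\tau$ be the first time with $\Theta_\tau\ge\lambda_0$. Then
$$\Pr[\tau<\infty]\le\operatorname{mass}(\pi)/\lambda_0,\qquad\Theta_\tau\le2\lambda_0.$$
Call a slot *early* if $e<\tau$, *late* if its span starts at or after $\tau$, and *critical* otherwise. Each class has at most one critical slot, and it is determined by $\mathcal F_\tau$.

*Late slots.* For inner slots, use $-T_J\le\Psi_J$ and the second part of Lemma 4.1. Their total contribution is at most $\Lambda h\Pr[\tau<\infty]\le(\Lambda/K)\operatorname{mass}(\pi)$.

For a window slot we have $-T_J\ge0$. A hit of its start child either starts from $Q$ or gives a hit of $\pi$ relaxed by $\zeta$. By (5),
$$\mathsf E[-T_J\mid\mathcal F_b]\le3h+\Pr[\pi\text{ relaxed by }\zeta\text{ hits and }\pi\text{ does not}\mid\mathcal F_b].$$
These slots contribute at most $(3W/K)\operatorname{mass}(\pi)+W\operatorname{sens}_\zeta(\pi)$.

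*Early slots.* Here $\Phi_e<\lambda_0$, so (7) gives $(-T_J-\lambda)_+\le\beta_J$. For every slot with $b<\tau$, whether early or critical, we have $\Phi'_b<\lambda_0$. By (7) and Lemma 4.1, the terms $\beta_J$ of all these slots have expected sum $O(\Lambda/K)\operatorname{mass}(\pi)$.

*Critical slots.* By (6) and (7),
$$(-T_J-\lambda)_+\le\Phi_e\Phi'_e/\lambda_1+\Delta_e+\beta_J.$$
The terms $\Delta_e$ contribute at most $\operatorname{sens}_{2\eta}(\pi)$ per class. For the other terms we show that, for $\tau\le t\le e$,
$$\mathsf E[\Phi_t(\Phi'_t+2h)\mid\mathcal F_\tau]=O(\lambda_0^2).\tag{8}$$

Consider the event that a relaxed live path leads to $z$ from $D$ or from the arrivals counted by $\Theta_\tau$. The path may use only nodes outside $Q$ that are unscanned at time $\tau$. This event has conditional probability at most $2\lambda_0+h$.

Split the non-special nodes scanned from time $\tau$ on into two sets, according to whether their tag lies in $I$. Let $U$ be the probability of the event given only the states read so far in the first set. Define $U'$ likewise for the second set.

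Both $U$ and $U'$ are martingales. Each scan changes at most one of them, so $UU'$ is a martingale too. An arrival created after time $\tau$ descends, through nodes of its own set, from an arrival present at time $\tau$ or from a special node. Hence $\Phi_t\le U$ and $\Phi'_t\le U'$ at time $t$. This proves (8).

Apply (8) at $t=e$ to the first term. The remaining terms $\beta_J$ have $b\ge\tau$. Such a critical slot is inner, so $\psi_J\le\Phi_b$, and we apply (7) and then (8) at $t=b$. Each class contributes
$$\Pr[\tau<\infty]\cdot O(\lambda_0^2/\lambda_1)=O(\operatorname{mass}(\pi)/K).$$
Adding all the contributions proves the lemma. ∎

### 4.3 Proof of Proposition 3.3

**Parameters.** Put $M_0=\zeta_{-1}=1$. For $j=0,\dots,L-1$ in turn, set
$$\eta_j=\frac{\zeta_{j-1}}{x^2M_j},\qquad\zeta_j=\frac{\eta_j}{\Lambda_j},\qquad K_j=x\Lambda_jM_j,\qquad M_{j+1}=2\Lambda_jM_j.$$
Here $\Lambda_j\ge W_j$ is the bound of Lemma 4.1, which is determined by $\eta_j$. These numbers and their reciprocals are $O^*(1)$, and they do not depend on $A$ or $B$.

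Write $\bar q=q(S,\theta+a\delta)$, which is at most $q^+$. Sums over $\pi$ below range over the particles of level $j$ that are not discarded. Lemmas 4.1 and 4.2 give, by induction,
$$\mathsf E\sum_\pi\operatorname{mass}(\pi)\le N_jM_j\bar q,\qquad 
\mathsf E\sum_\pi\operatorname{sens}_r(\pi)\le\frac r{\zeta_{j-1}}N_jM_j\bar q\quad(r\le2).\tag{9}$$
At level $0$, the second bound follows by averaging over $\xi_{-1}$.

**Accuracy.** At level $0$, every mass is at most $h_0$. At level $j\ge1$, particles come in groups of $B$ identical copies. By (9), some particle has mass above $h_j$ with probability at most
$$\frac{N_jM_j\bar q}{Bh_j}\le\frac{x^AM_j}{B}\le\frac1x,$$
provided $A$ is large enough. We apply Lemma 4.3 to the particles of mass at most $h_j$, and count the existence of any other particle as a failure.

Let $Z_j$ be the weighted sum of the hit indicators at levels below $j$ and of the values at level $j$, omitting discarded particles. Then $Z_0=q(S,\theta+\xi_{-1}\delta)$, and
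$$Z_{j+1}-Z_j=\frac1{N_j}\sum_\pi\pm\big(Z_\pi-\operatorname{val}(\pi)\big).$$
The summands are independent given the particles of level $j$, $P_j$ and $\xi_j$. By Lemma 4.3 and (9), the parts $Z'$ contribute second moment
$$O^*(1)\,h_j\bar q/N_j=O^*(1)\,(q^+)^2/x^A.$$
The parts $Z''$ contribute expected absolute value
$$O\!\left(\frac{\Lambda_j}{K_j}+\frac{\eta_j\log T}{\zeta_{j-1}}+\frac{W_j\zeta_j}{\zeta_{j-1}}\right)M_j\bar q=O(q^+/x).$$
Finally, $Z-Z_L$ is a sum of independent centered indicators. Its second moment is at most $M_L\bar q/N_L\le M_L(q^+)^2/x^A$.

Choose $A$ so that all these second moments are at most $(q^+/x)^2$. The inequalities of Markov and Chebyshev give $|Z-Z_0|\le\epsilon q^+$ with probability at least $0.9$.

**Size and time.** Fix a node $v$ and a level $j\ge1$. If $d_j(v)=0$, no particle of level $j$ scans $v$. Otherwise, consider the query $S=\{v\}$, $\theta=\min\{d_j(v),T\}$. A particle of level $j$ that scans $v$ is not discarded. It also hits, because the deadline of $z$ has been relaxed at least as much as the corresponding deadline of $v$.

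By (2) and (9), the expected number of such particles is at most $8N_jM_jB^{-j}=O^*(B)$. Level $0$ has $N_0=O^*(B)$ particles in total.

A particle holds at most one arrival per edge, and every allowed pending arrival is at a node that it eventually scans. Each arrival or fixed state is passed to $O(W_j+\log T)$ slots, and to $2B$ copies per slot. Deadlines and dead sets are tested by looking through the $O(1)$ ancestors. Thus the work can be charged to the scanned nodes, at $O^*(B)$ per incident edge. Adding the $L$ pilot searches gives expected time $O^*(B^2|H|)$. ∎

## 5 Conclusion

We showed that a distance-based IC model can be sketched in almost linear time, with relative error, for arbitrary independent edge lengths. Two questions remain. The first is whether the perturbation of distances can be removed for sharp deadlines of unrestricted length. Our proof uses it to divide time into few windows. The second is whether the factor $n^\gamma\epsilon^{-C}$ can be reduced to $\epsilon^{-2}\operatorname{polylog}n$.

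## Appendix A. Proof of Theorem 3.1

We assume that $\epsilon$ is below a small constant, and rescale it at the end. Choose $L$ with $2/(L+1)<\gamma$, and set
$$B=\max\{\lceil(n/\epsilon)^{1/(L+1)}\rceil,\ \lceil x^{2A}\rceil\}.$$
Here $A$ is large enough for Proposition 3.3 with any number of levels up to $L$.

### A.1 From one run to an oracle

Suppose that $j\le L$ valid level functions with gap $g$ are available, where $g$ is a multiple of $\delta$. Put $p=B^{-j-1}$ and $g'=g+2a\delta$.

Perform $O((c+1)\log(n/\epsilon))$ independent runs with $j$ levels. Abandon a run if its time or storage exceeds $100$ times the expected bound. At query time, treat a run as failed if the entries of $S$ exceed $100$ times their expected bound. Each run still answers correctly with probability above $0.8$.

Let $\tilde q(S,\theta)$ be the median of the estimates. With high probability it satisfies Proposition 3.3 for all grid times $\theta$. Put $k=\lceil\log_2(1/p)\rceil+1$, which is at most $x$, and define
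$$\hat q(S,\theta)=\max_{0\le i\le k}\tilde q(S,\theta+ig').$$
The quantity $\max\{q(S,\cdot),p\}$ cannot double at each of these steps. So at one of the times $\theta'=\theta+ig'$ we have $q^+\le2\max\{q(S,\theta'),p\}$. It follows that
$$(1-2\epsilon)q(S,\theta)-2\epsilon p\ \le\ \hat q(S,\theta)\ \le\ (1+\epsilon)q(S,\theta+(k+1)g')+\epsilon p.\tag{10}$$

### A.2 Computing the levels

With $j=0$, no level function is needed. Given $d_1,\dots,d_j$, compute $\hat q(v,\cdot)$ for every node $v$ of $H$. Define $d_{j+1}(v)$ as the first grid time $t$ with
$$\hat q(v,t+(a+1)\delta)\ge3B^{-j-1},$$
or as $\infty$ if there is none. The upper bound in (10) gives (1), with gap $(k+1)g'+(a+1)\delta$. The lower bound, applied at the preceding grid time, gives (2).

Each stage multiplies the gap by $O(x)$. Taking $\delta=T/\lceil x\rceil^{2L+4}$ therefore makes the final shift $(k+1)g'$ in (10) at most $\epsilon T$.

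Stage $j$ uses horizon $2^{L-j}T$, so it can answer all the queries needed by the next stage. A level function stays valid for a smaller horizon if its larger values are replaced by $\infty$. By a union bound, all level functions are valid with high probability. The total time is $O^*(B^2|H|)$.

### A.3 Reduction to $H$

We build one graph for each of the $O(\log R)$ ranges $[t_0,2t_0]$ that cover $[1,R]$. Let $r=\lceil x\rceil$ and $T=\lceil4r(n+1)/\epsilon\rceil$. Choose the time unit so that $t_0=T/4$.

1. Let $l_1=r$ and $l_{i+1}=\lfloor(1+\epsilon)l_i\rfloor$, stopping at the first value $l_\nu\ge T$. Then $\nu=O^*(1)$. Round each length $w$ up to the next $l_i$, or to $\infty$ if there is none. A finite rounded length $w'$ is at most $(1+\epsilon)w+r$.
2. Replace each edge by $\nu$ independent parallel edges. The $i$th has length $l_i$ and is live with probability $\Pr[w'=l_i\mid w'\ge l_i]$. The shortest live copy has the distribution of $w'$.
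3. Delete the copies whose probability is below $\epsilon/(nm\nu)$. This changes the expected number of nodes within any distance of $S$ by at most $\epsilon$. That number is always at least $1$.
4. Reverse all edges. Add $s$, with an edge of length $r$ and probability $\epsilon/n$ to every original node.
5. Subdivide each edge into at most $r$ edges with positive integer lengths and probabilities at least $1/2$, preserving the total length and the product of the probabilities.

The resulting graph has size $O^*(m+n)$.

Let $N$ be the number of original nodes at distance less than $\theta-r$ from $S$ after step 3. Then
$$q(S,\theta)=\mathsf E[1-(1-\epsilon/n)^N],$$
which lies between $(1-\epsilon)(\epsilon/n)\mathsf EN$ and $(\epsilon/n)\mathsf EN$.

For $t\in[t_0,2t_0]$, let $\theta$ be the first grid time above $(1+\epsilon)t+(n+1)r$, and return
$$\hat F_S(t)=(n/\epsilon)\,\hat q(S,\theta).$$
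We have $(n+1)r\le\epsilon t_0$ and $B^{-L-1}\le\epsilon/n$. Hence (10), with $j=L$, gives
$$(1-O(\epsilon))F_S(t)\le\hat F_S(t)\le(1+O(\epsilon))F_S((1+O(\epsilon))t).$$

We keep only the sketches of the original nodes. For each range, preprocessing takes time $O^*(B^2(m+n))$, storage is $O^*(Bn)$, and a query takes time $O^*(B|S|)$. Since $2/(L+1)<\gamma$, we have $O^*(B^2)\le O(n^\gamma\epsilon^{-C})$ for a suitable $C$. A union bound over the $O(n)$ ranges and a rescaling of $\epsilon$ complete the proof. ∎
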